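# A Midpoint Law for Cascade Length in Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In logistic contextual cascading bandits, regret decays exponentially with the cascade length $K$. The base of the known upper bound is the no-click probability $\bar p$ of the worst possible item, while the base of the known lower bound is that of the best possible item. We ask which base is correct when the catalog always contains a good list, whose average logit corresponds to a no-click probability $p_*$. The answer is a third number $p_\circ$, whose odds are the *geometric mean* of the odds of $p_*$ and $\bar p$. For adaptively chosen catalogs in dimension $d\ge K^{3/2}$, we prove that the minimax regret at every horizon $T$ is

$$\tilde\Theta\Big(p_*^K\min\{T,Kd\sqrt T\}+p_\circ^K\min\{T,d^2/\sqrt K\}\Big).$$

The base $p_\circ$ remains exact for fixed catalogs and all $d\ge K$. Any policy that displays the $K$ highest-scoring items suffers regret $\Omega(\bar p^K)$, so optimism and Thompson sampling are exponentially suboptimal. Our algorithm runs in polynomial time and diversifies the list by rounding a minimum-norm centroid.

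## 1 Introduction

In a cascading bandit, an agent shows $K$ items and the user clicks the first attractive one [14]. Contextual versions describe items by $d$-dimensional features [15, 21]. A sequence of works removed the polynomial dependence on $K$ from their regret bounds [5, 16, 18].

Choi, Lee and Oh [4] then showed that long cascades reduce regret. They consider click probabilities $\sigma_1(x^\top\theta^*)$, where $\sigma_1$ is the logistic function and $\|x\|,\|\theta^*\|\le1$. Write $\sigma_0=1-\sigma_1$. Their upper bound is $\tilde O(K\bar p^{K-1}d\sqrt T)$ with $\bar p=\sigma_0(-\|\theta^*\|)$, and their lower bound is $\Omega(K\underline p^{K-1}d\sqrt T)$ with $\underline p=\sigma_0(\|\theta^*\|)$. Their hard instance has $\theta^*\approx0$, where the two bases nearly coincide. At $\|\theta^*\|=1$ the two expressions differ by a factor $e^{K-1}$.

The factor $\bar p^K$ reflects the fact that even a list of the worst items is rarely rejected in full. It gives no credit for good items in the catalog. This leads to our question:

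*If a good list is always available but the agent must find it, how fast does regret decay with $K$?*

Suppose that in each round some list has average logit at least $a\in(-1,1)$. Taking the worst case $\|\theta^*\|=1$, put

$$p_*=\sigma_0(a)\quad<\quad p_\circ=\sigma_0\Big(\frac{a-1}2\Big)\quad<\quad\bar p=\sigma_0(-1).$$

We show that the base is $p_\circ$, which lies midway between the other two on the logit scale. For $a=0$, the three numbers are $0.50$, $0.62$ and $0.73$.

**Table 1:** Regret bounds for the logistic model with $d\ge K$. Rows 2–3 give leading terms. The last row assumes $d\ge K^{3/2}$ and $T\ge K^2d^2$.

| Algorithm / Paper | Bound | Base of decay |
|---|---|---|
| UCB-CCA+ [5], EVA-CLogUCB [16] | $\tilde O(d\sqrt T)$ | no decay |
| UCB-CLB [4] | $\tilde O(K\bar p^Kd\sqrt T)$ | $\bar p$ |
| Lower bound [4] | $\Omega(K\underline p^Kd\sqrt T)$ | $\underline p$ |
| Any score policy (Proposition 2.1) | $\Omega(\bar p^K)$ | $\bar p$ |
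| MID-UCB, $a$ unknown (Theorem 5.3) | $\tilde O(Kp_*^Kd\sqrt T+p_\circ^KK^2d^2)$ | $p_\circ$ |
| MID-UCB+ and lower bound (Theorems 5.4, 5.5) | $\tilde\Theta(Kp_*^Kd\sqrt T+p_\circ^Kd^2/\sqrt K)$ | $p_\circ$ |

We make the following contributions.

- We construct, without any data, a random list that is rejected with probability $O(p_\circ^K)$. The guarantee holds for every catalog and for all $a$ simultaneously (Section 4.2).
- We give an algorithm that does not know $a$, recovers the bound of [4] on every instance, and improves it exponentially in $K$ for each fixed $a>-\|\theta^*\|$ (Theorem 5.3).
- We determine the minimax regret up to logarithmic factors, including the length $d^2/\sqrt K$ of the phase governed by $p_\circ$ (Theorems 5.4 and 5.5).
- We show that no rule based on item-wise scores attains the optimal base (Proposition 2.1).

## 2 Inefficiency of Item-wise Scores

A *score policy* assigns a score to each feature vector and displays the $K$ highest-scoring items in some order. Scores may be random and may depend on the history and the catalog. Ties between distinct vectors are broken by an order on vectors. With such tie-breaking, this class includes UCB-CLB [4] and linear Thompson sampling [20, 21].

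**Proposition 2.1.** *Let $d\ge2$. For every score policy, there is a fixed catalog containing $K$ items of logit $a$ on which the regret is at least $(\bar p^K-p_*^K)/2$.*

*Proof.* Take $K$ copies of each of two unit vectors $x_+,x_-$ with $x_+^\top x_-=-a$. In round one the policy shows $K$ copies of a single vector. Say this is $x_+$ with probability at least $1/2$. Under $\theta^*=-x_+$, the logits of $x_+$ and $x_-$ are $-1$ and $a$. ∎

For even $K$, an equal split of the list is rejected with probability $(\bar pp_*)^{K/2}\le p_\circ^K$, whichever vector is good. With many candidate vectors, an equal split gives the good one almost no slots, so one might expect this gain to disappear. Section 4.2 shows that the base $p_\circ$ is attainable for every catalog.

## 3 Preliminaries

### 3.1 Notation

Let $\mathbb B$ be the Euclidean unit ball, $\Pi_P$ the Euclidean projection onto $P$, and $\|x\|_V^2=x^\top Vx$. The function $\ell(z)=-\log\sigma_0(z)=\log(1+e^z)$ is convex, increasing and 1-Lipschitz, with $\ell'=\sigma_1$ and $\ell''\le1/4$. On $[-1,1]$ we have $\ell'\in[1/4,3/4]$ and $\ell''\ge1/6$.

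Tildes hide logarithmic factors in $d,K,T$. Implicit constants may depend on $a$ unless called universal. We assume $d,K\ge2$.

### 3.2 Problem Setting

We use the model of [4]. An unknown $\theta^*\in\mathbb B$ is fixed. In round $t$ the environment presents a catalog $x_{t,1},\dots,x_{t,N}\in\mathbb B$ with $N\ge K$, which may depend on $\theta^*$ and on the past. The agent displays a list $C_t$ of $K$ distinct items. Item $i$ is attractive with probability $\sigma_1(x_{t,i}^\top\theta^*)$, independently of the others. The agent observes the outcomes up to and including the first attractive item. The rejection probability and the regret are

$$q_t(C)=\prod_{i\in C}\sigma_0(x_{t,i}^\top\theta^*),\qquad \mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(q_t(C_t)-\min_Cq_t(C)\Big).$$

The *centroid* of a list is $\bar x_t(C)=\frac1K\sum_{i\in C}x_{t,i}$. By convexity of $\ell$,

$$q_t(C)\le\sigma_0\big(\bar x_t(C)^\top\theta^*\big)^K.\tag{1}$$

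The convex hull of all centroids is

$$P_t=\Big\{\tfrac1K\textstyle\sum_i\omega_ix_{t,i}:\ \omega\in[0,1]^N,\ \sum_i\omega_i=K\Big\}.$$

For a level $a$, set $m=(a-1)/2$ and $\Delta=(a+1)/2$. Thus $a=m+\Delta$, $\Delta=1+m$ and $p_\circ=\sigma_0(m)$. Convexity also gives, for all real $s$,

$$\sigma_0(m+s)^K\le p_\circ^Ke^{-K\sigma_1(m)s},\qquad\text{where }\sigma_1(m)\in[\tfrac14,\tfrac12].\tag{2}$$

## 4 Algorithm

MID-UCB acts optimistically when all confidence widths are small, and otherwise hedges. It learns only from the first slot, whose feature and outcome we denote by $x_t$ and $y_t$. Exploration in the first slot appears in [6], and placing the most uncertain item there is the swapping technique of [5].

**Algorithm 1: MID-UCB**

**Input:** threshold $\gamma$ (default $1/K$). Set $\delta=4^{-K}/T$, $L=d\log(1+T)+\log(1/\delta)$, $\beta^2=1+36L$, $\theta_1=0$ and $V_1=I$.

In each round $t$:

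1. Compute the widths $w_{t,i}=\beta\|x_{t,i}\|_{V_t^{-1}}$.
2. *Optimistic round*, if $\max_iw_{t,i}\le\gamma$. Display the $K$ items with the largest $u_{t,i}=x_{t,i}^\top\theta_t+w_{t,i}$, with the widest of them first.
3. *Hedging round*, otherwise. Compute $c_t=\Pi_{P_t}(0)$ and set the target $z_t=c_t$. Draw a probe $j_t$ as in Section 4.1 and display ROUND$(z_t,j_t)$.
4. Update $V_t$ and $\theta_t$ by (3).

### 4.1 Online Estimation and Probing

We use the online Newton step, as in earlier work on logistic bandits [9, 10, 19]. Let $V_{t+1}=V_t+x_tx_t^\top$ and

$$\theta_{t+1}=\operatorname*{argmin}_{\theta\in\mathbb B}\Big\|\theta-\theta_t-6\big(y_t-\sigma_1(x_t^\top\theta_t)\big)V_{t+1}^{-1}x_t\Big\|_{V_{t+1}}.\tag{3}$$

The probe is drawn from the equal mixture of three distributions on items:

- (i) the point mass on the widest item;
- (ii) a distribution whose mean feature is $c_t$;
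- (iii) a design $\pi_t$ satisfying $(x_{t,i}^\top u)^2\le2d\,\mathbb E_{j\sim\pi_t}(x_{t,j}^\top u)^2$ for all $i$ and $u$.

Such a design exists by the Kiefer–Wolfowitz theorem and is computable in polynomial time [12, 13].

### 4.2 Minimum-Norm Hedging

**Lemma 4.1 (Midpoint inequality).** *Let $P\subseteq\mathbb B$ be compact and convex, and let $c=\Pi_P(0)$. For every $\theta$,*

$$c^\top\theta\ge\tfrac12\Big(\max_{x\in P}x^\top\theta-\|\theta\|\Big).$$

*Proof.* If $x\in P$ and $y=\Pi_P(g)$, then $(x-y)^\top(y-g)\ge0$. This gives the standard reflection inequality

$$\|x+g-2\Pi_P(g)\|\le\|x-g\|.\tag{4}$$

At $g=0$ we obtain $\|x-2c\|\le1$, so $(x-2c)^\top\theta\le\|\theta\|$. ∎

The point $c_t$ represents a fractional list. Rounding errors enter the exponent of the rejection probability, so the total logit must be preserved to within $O(1)$. We achieve this with the Gram–Schmidt walk [2] (Appendix A).

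**Lemma 4.2 (Rounding).** *Given $z\in P_t$ and an item $j$, a randomized polynomial-time procedure ROUND$(z,j)$ returns a list $C$ that starts with $j$. For a universal constant $C_0$ and every $\theta^*\in\mathbb B$, it satisfies $\mathbb E\,q_t(C)\le C_0\,\sigma_0(z^\top\theta^*)^K$.*

**Remark 1 (Comparison to diversified ranking).** Chen and Karger [3] observed that maximizing the chance of at least one relevant result encourages diversity under a Bayesian model. Ranked bandits [17] learn diverse lists because users differ. In our model the optimal list is simply the top $K$ items, and diversity serves to limit the cost of learning them. Lemmas 4.1 and 4.2 quantify this benefit without a prior and without dependence on dimension.

### 4.3 Tilting the Hedge

Even with a constant $\gamma$, Algorithm 1 may hedge for $\tilde O(d^2)$ rounds. MID-UCB+ improves the hedge well before the widths become small. It is given $a$, uses $\gamma=\Delta/4$, and chooses its targets by Algorithm 2.

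Define $F_t(\theta)=1+2c_t^\top\theta+\|c_t\|^2$, which is an upper bound on $\|\theta+c_t\|^2$ for $\theta\in\mathbb B$. Set

$$\epsilon=\sqrt{\frac{2\log K}K},\qquad\eta=\frac{\Delta^2}{400d},\qquad n_0=\Big\lceil\frac{15\beta^2}{\epsilon^2}\Big\rceil,\qquad n_1=\Big\lceil\frac{30\log K}{\eta^2\sqrt K}\Big\rceil.$$

**Algorithm 2: TILT** (runs in hedging rounds only)

*Stage 1.* Use $z_t=c_t$, and flag the round if $F_t(\theta_t)\le\Delta+9\epsilon$. After $n_0$ flags, let $b$ be the average of $-c_t$ over the flagged rounds, and move to Stage 2.

*Stage 2.* A round is a *training round* if $\max_{x\in P_t}x^\top b\le m+\Delta/2$ and fewer than $n_1$ training rounds have occurred.

- In a training round, use $z_t=c_t$. After the feedback, set $b\leftarrow\Pi_{\mathbb B}\big(b+\eta(y_t-\sigma_1(x_t^\top b))x_t\big)$.
- Otherwise the round is *tilted*: use $z_t=\frac12c_t+\frac12\Pi_{P_t}\big((b+c_t)/\sqrt K\big)$.

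The idea is that Lemma 4.1 can be nearly tight only if $\|\theta^*+c_t\|^2\approx\Delta$. Costly rounds therefore reveal a point at a known distance from $\theta^*$. Stage 1 finds such a point. Stage 2 moves it slightly closer by GLM-tron steps [11], which is enough to beat the midpoint on every later catalog. Each round takes time polynomial in $N$ and $d$.

## 5 Regret Analysis

### 5.1 Regularity Condition

**Assumption 5.1 (A good list exists).** In every round, $\max_{x\in P_t}x^\top\theta^*\ge a$.

Every instance satisfies this with $a=-\|\theta^*\|$. Let $\mathcal R_a^*(T)$ be the minimax regret over all instances, with any finite $N$, that satisfy Assumption 5.1.

### 5.2 Confidence Set

Let $\mathcal H$ be the set of hedging rounds. The following is proved in Appendix B.

**Proposition 5.2.** *Both algorithms satisfy $\sum_t\|x_t\|_{V_t^{-1}}^2\le\beta^2$. Moreover, on an event $G$ of probability at least $1-3\delta$:*

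1. *$\|\theta_t-\theta^*\|_{V_t}\le\beta$ for all $t\le T$;*
2. *$|\mathcal H|\le n_H:=3\beta^4/\gamma^2$;*
3. *$\sum_{t\in\mathcal H}\big(c_t^\top(\theta_t-\theta^*)\big)^2\le15\beta^2$.*

### 5.3 Regret Upper Bound

**Theorem 5.3 (Regret of MID-UCB).** *For every $a\in[-1,1]$ satisfying Assumption 5.1, MID-UCB with $\gamma=1/K$ has*

$$\mathcal R(T)=O\Big(p_*^K\min\{T,K\beta^2\sqrt T\}+\sigma_0\big(\tfrac{a-\|\theta^*\|}2\big)^K\min\{T,K^2\beta^4\}\Big).$$

*The constant is universal, and $\beta^2=O(d\log(1+T)+K)$.*

**Theorem 5.4 (Regret of MID-UCB+).** *Let $a\in(-1,1)$ and $d\ge K$. Under Assumption 5.1, MID-UCB+ has*

$$\mathcal R(T)=\tilde O\Big(p_*^K\min\{T,Kd\sqrt T\}+p_\circ^K\min\{T,\ d^2/\sqrt K+dK\}\Big).$$

**Discussion of Theorems 5.3 and 5.4.** The bound of [4] assumes $d\ge K$. In that regime, Theorem 5.3 with $a=-\|\theta^*\|$ recovers it, because $\min\{T,K^2d^2\}\le Kd\sqrt T$. Any larger $a$ strictly lowers both bases. The $\sqrt T$ term depends only on the good list. Bad items affect only the second term, and only through the midpoint. The proofs are in Appendix C.

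### 5.4 Regret Lower Bound

**Theorem 5.5.** *Fix $a\in(-1,1)$ and any policy, which may know $a$. Each bound below holds on some instance satisfying Assumption 5.1.*

1. *With a fixed catalog, $\mathcal R(T)=\Omega\big(p_*^K\min\{T,Kd\sqrt T\}\big)$.*
2. *With a fixed catalog and $d\ge K$, $\mathcal R(T)=\Omega\big(p_\circ^K\min\{T,d^2/K^2\}\big)$.*
3. *With adaptive catalogs and $d\ge K^{3/2}$, $\mathcal R(T)=\Omega\big(p_\circ^K\min\{T,d^2/(\sqrt K\log d)\}\big)$.*

The proof is in Appendix D. Since $dK\le d^2/\sqrt K$ when $d\ge K^{3/2}$, the upper and lower bounds combine as follows.

**Corollary 5.6 (Midpoint law).** *Fix $a\in(-1,1)$. For $d\ge K^{3/2}$ and every $T$,*

$$\mathcal R_a^*(T)=\tilde\Theta\Big(p_*^K\min\{T,Kd\sqrt T\}+p_\circ^K\min\{T,d^2/\sqrt K\}\Big).$$

*If $K\to\infty$ with $d\ge K$ and $\log(dT)=o(K)$, then $\mathcal R_a^*(T)^{1/K}\to p_\circ$. The same limit holds when catalogs are fixed.*

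The factor $\sqrt K$ has a geometric explanation. In $t$ rounds the agent can learn about a fraction $t/d^2$ of the squared norm of $\theta^*$. The environment responds by withdrawing items that already look good. It can cancel the agent's gain to first order, which leaves a logit gain of order $(t/d^2)^2$. This gain matters only once it exceeds $1/K$.

**Remark 2 (Comparison to Abeille et al. [1]).** Regret in single-item logistic bandits also splits into a permanent term, set by the optimal arm, and a transitory term caused by bad arms. There the transitory cost comes from the flat tails of the link. Our link has slope at least $1/6$ throughout, and the separation comes from multiplying $K$ no-click probabilities.

## 6 Conclusion

When a good list exists, regret decays in the cascade length at a rate halfway, on the logit scale, between that list and the worst possible item. Item-wise scores cannot attain this rate. A list built around the minimum-norm centroid attains it without data, and tilting that list gives the minimax regret up to logarithmic factors.

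## A Proof of Lemma 4.2

We use Theorem 1.3 of [2]: *given vectors $v_1,\dots,v_N$ of norm at most one and $s^0\in[-1,1]^N$, a randomized polynomial-time algorithm returns $s\in\{\pm1\}^N$ such that $Y=\sum_i(s_i-s_i^0)v_i$ satisfies $\mathbb Ee^{u^\top Y}\le e^{20\|u\|^2}$ for all $u$.*

Let $\omega$ be weights representing $z$. Apply the theorem with $v_i=(x_{t,i},1)/\sqrt2$ and $s^0=2\omega-1$, and let $S=\{i:s_i=1\}$. Then $Y=\sqrt2(U,D)$, where $U=\sum_{i\in S}x_{t,i}-Kz$ and $D=|S|-K$.

Add or delete $|D|$ items to reach size $K$. If $j$ is absent, exchange one item for it. Put $j$ first. The resulting list satisfies

$$K\bar x_t(C)^\top\theta^*\ge Kz^\top\theta^*+U^\top\theta^*-|D|-2.$$

By (1) and the Lipschitz property of $\ell$,

$$q_t(C)\le\sigma_0(z^\top\theta^*)^Ke^{|U^\top\theta^*|+|D|+2}.$$

The four choices $u=(\pm\theta^*,\pm1)/\sqrt2$ give $\mathbb Ee^{|U^\top\theta^*|+|D|}\le4e^{20}$. ∎

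## B Proof of Proposition 5.2

Write $\mathbb E_t$ for expectation given the past and the catalog of round $t$. Let $\xi_t=y_t-\sigma_1(x_t^\top\theta^*)$ and $r_t=x_t^\top(\theta^*-\theta_t)$.

The standard determinant argument gives $\sum_t\|x_t\|^2_{V_{t+1}^{-1}}\le\log\det V_{T+1}\le d\log(1+T)$. Since $V_{t+1}\preceq2V_t$, we get $\sum_t\|x_t\|^2_{V_t^{-1}}\le2d\log(1+T)\le\beta^2$.

Because $\ell''\ge1/6$ on $[-1,1]$, we have $r_t(y_t-\sigma_1(x_t^\top\theta_t))\ge r_t\xi_t+r_t^2/6$. Expanding (3) and using that projection is nonexpansive,

$$\|\theta_{t+1}-\theta^*\|^2_{V_{t+1}}\le\|\theta_t-\theta^*\|^2_{V_t}-r_t^2-12r_t\xi_t+36\|x_t\|^2_{V_{t+1}^{-1}}.$$

By Hoeffding's lemma, $\exp\sum_{s\le t}(-r_s\xi_s/3-r_s^2/72)$ is a supermartingale. Ville's inequality then shows that, with probability at least $1-\delta$ and for all $t\le T$,

$$\|\theta_{t+1}-\theta^*\|^2_{V_{t+1}}+\tfrac12\sum_{s\le t}r_s^2\le1+36L=\beta^2.$$

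This proves part 1.

Any $X_t\in[0,1]$ satisfies

$$\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}.\tag{5}$$

Hence, for an adapted sequence, $\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\log(1/\delta)$ with probability at least $1-\delta$. Applying this to $\|x_t\|^2_{V_t^{-1}}$ and to $r_t^2/4$ gives

$$\sum_t\mathbb E_t\|x_t\|^2_{V_t^{-1}}\le\beta^2,\qquad\sum_t\mathbb E_tr_t^2\le5\beta^2.$$

In a hedging round, probe (i) gives $\mathbb E_t\|x_t\|^2_{V_t^{-1}}\ge\gamma^2/(3\beta^2)$. Probe (ii) and Jensen's inequality give $\mathbb E_tr_t^2\ge\frac13(c_t^\top(\theta_t-\theta^*))^2$. Parts 2 and 3 follow. ∎

## C Regret Upper Bounds

Let $\rho_t\in[0,1]$ be the $\mathbb E_t$-expected regret of round $t$. Since $3\delta T\le3p_*^K$, it suffices to bound $\mathbb E[\mathbf 1_G\sum_t\rho_t]$.

### C.1 Proof of Theorem 5.3

Consider an optimistic round, and let $w_t=\beta\|x_t\|_{V_t^{-1}}$ be the largest width in $C_t$. On $G$ we have $0\le u_{t,i}-x_{t,i}^\top\theta^*\le2w_{t,i}$. Therefore $\bar x_t(C_t)^\top\theta^*\ge a-2w_t$, and

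$$\min_Cq_t(C)\ge\prod_{i\in C_t}\sigma_0(u_{t,i})\ge e^{-2Kw_t}q_t(C_t).$$

Together with (1) and Proposition 5.2, this gives

$$\rho_t\le\sigma_0(a-2w_t)^K\min\{1,2Kw_t\},\qquad\sum_{t\notin\mathcal H}w_t^2\le\beta^4.\tag{6}$$

By Cauchy–Schwarz, the optimistic rounds with $w_t\le1/K$ contribute at most

$$e^2p_*^K\min\{T,2K\beta^2\sqrt T\}.\tag{7}$$

When $\gamma=1/K$, these are all the optimistic rounds. There are at most $\min\{T,3K^2\beta^4\}$ hedging rounds on $G$. By Lemmas 4.1 and 4.2, each costs at most $C_0\sigma_0((a-\|\theta^*\|)/2)^K$. ∎

### C.2 Stability of the Midpoint Inequality

**Lemma C.1.** *Fix a round satisfying Assumption 5.1, drop the index $t$, and write $\theta=\theta^*$. Let $s=c^\top\theta-m\in[0,2]$.*

*(a) $F(\theta)\le\Delta+5s+2\sqrt s$.*

*(b) For $b\in\mathbb B$, let $z=\frac12c+\frac12\Pi_P((b+c)/\sqrt K)$. Let $\chi=1$ if $\max_{x\in P}x^\top b>m+\Delta/2$, and $\chi=0$ otherwise. Then*

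$$z^\top\theta\ge m+\frac\Gamma{4\sqrt K}-\frac8K,\qquad\text{where }\ \Gamma=\Delta-\|\theta-b\|^2+\frac{\chi\Delta^2}4.$$

*Proof.* Choose $x^*\in P$ with $a':=x^{*\top}\theta\ge a$. Put

$$\nu=x^*-2c-\theta,\qquad u=\tfrac12(\theta+x^*),\qquad v=\theta+c=u-\tfrac12\nu.$$

Expanding squares gives two identities:

$$4s=\|\nu\|^2+(1-\|x^*\|^2)+(1-\|\theta\|^2)+2(a'-a)+4c^\top(x^*-c),$$

$$4(\|u\|^2-\Delta)=-(1-\|x^*\|^2)-(1-\|\theta\|^2)+2(a'-a).$$

All five terms on the right of the first identity are nonnegative. Hence $\|\nu\|\le2\sqrt s$, $1-\|\theta\|^2\le4s$, and $\big|\|u\|^2-\Delta\big|+\|\nu\|^2/4\le s$. Since $\|u\|\le1$,

$$\big|\|v\|^2-\Delta\big|\le s+2\sqrt s\le4\sqrt s.\tag{8}$$

Part (a) follows from $F(\theta)=\|v\|^2+1-\|\theta\|^2$.

For (b), let $h=b+c$, so that $\|h\|\le2$ and $v-h=\theta-b$. By (8),

$$\|c\|^2=\|v\|^2-\|\theta\|^2-2(m+s)\ge-m-7\sqrt s.$$

Every $x\in P$ has $x^\top c\ge\|c\|^2$, so $x^\top b\le\|h\|+m+7\sqrt s$. If $\chi=1$, it follows that $\|h\|\ge\Delta/2-7\sqrt s$. Using $\|h\|^2\ge\Delta\|h\|-\Delta^2/4$ in that case, we get $\|h\|^2\ge\chi\Delta^2/4-7\sqrt s$ for both values of $\chi$. Consequently,

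$$h^\top u=\tfrac12\big(\|v\|^2+\|h\|^2-\|\theta-b\|^2\big)+\tfrac12h^\top\nu\ge\tfrac12(\Gamma-15\sqrt s).$$

Now let $g=h/\sqrt K$ and $y=\Pi_P(g)$. By (4),

$$(x^*+g-2y)^\top\theta\le\|x^*-g\|\le\tfrac12(1+\|x^*-g\|^2)\le1-g^\top x^*+\tfrac12\|g\|^2.$$

This rearranges to $y^\top\theta\ge m+g^\top u-\|g\|^2/4$. Averaging with $c^\top\theta=m+s$ gives

$$z^\top\theta-m\ge\frac\Gamma{4\sqrt K}+\Big(\frac s2-\frac{15\sqrt s}{4\sqrt K}\Big)-\frac1{2K}.$$

The bracket is at least $-225/(32K)$, which proves (b). ∎

### C.3 Proof of Theorem 5.4

Here $\beta^2=\tilde O(d)$, $n_H=\tilde O(d^2)$, $n_0=\tilde O(dK)$ and $n_1=\tilde O(d^2/\sqrt K)$.

**1. Optimistic rounds.** Those with $w_t\le1/K$ are covered by (7). By (6), at most $\min\{T,K^2\beta^4\}$ others occur. Each has $w_t\le\Delta/4$, so by (2) it costs at most $\sigma_0(m+\Delta/2)^K\le p_\circ^Ke^{-K\Delta/8}$. Since $K^2e^{-K\Delta/8}=O(K^{-1/2})$, their total is $\tilde O(p_\circ^K\min\{T,d^2/\sqrt K\})$.

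**2. Hedging rounds with target $c_t$.** Let $s_t=c_t^\top\theta^*-m\ge0$. By Lemma 4.2 and (2), $\rho_t\le C_0p_\circ^Ke^{-Ks_t/4}$. There are at most $n_0$ flagged rounds and $n_1$ training rounds.

Consider an unflagged round of Stage 1. If $s_t\le\epsilon^2$, then Lemma C.1(a) and $\epsilon\le1$ give $F_t(\theta^*)\le\Delta+7\epsilon$. As the round is unflagged, $c_t^\top(\theta_t-\theta^*)>\epsilon$. By Proposition 5.2(3), this happens at most $n_0$ times on $G$. If instead $s_t>\epsilon^2$, then $\rho_t\le C_0p_\circ^K/\sqrt K$.

The total on $G$ is therefore at most $C_0p_\circ^K\min\{T,\ 2n_0+n_1+n_H/\sqrt K\}$.

**3. The starting point of Stage 2.** Let $A$ be the event that Stage 1 ends and its output satisfies $\|\theta^*-b\|^2\le\Delta+11\epsilon$. If $G$ holds and Stage 1 ends, then $A$ holds. Indeed, convexity, Cauchy–Schwarz and Proposition 5.2(3) give

$$\|\theta^*-b\|^2\le\frac1{n_0}\sum_{t\text{ flagged}}F_t(\theta^*)\le\Delta+9\epsilon+2\sqrt{15\beta^2/n_0}\le\Delta+11\epsilon.$$

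**4. Progress in training rounds.** Let $b_t$ be the value of $b$ at the start of round $t$. Let $D_t=\|\theta^*-b_t\|^2$, and let $k_t$ count the earlier training rounds. Set $\mu=\sigma_1(m)\sqrt K/4\in[\sqrt K/16,\sqrt K/8]$. We claim that

$$\Phi_t=\exp\big(\mu(D_t-\Delta-11\epsilon+\eta^2k_t)\big)$$

is a supermartingale during Stage 2.

It changes only in training rounds. In such a round, put $r=x_t^\top(\theta^*-b_t)$. Then

$$D_{t+1}-D_t\le-\eta r^2/3-2\eta r\xi_t+\eta^2.$$

Some point of $P_t$ has inner product at least $\Delta/2$ with $\theta^*-b_t$, and hence so does some item. Probe (iii) therefore gives $\mathbb E_tr^2\ge\Delta^2/(24d)\ge16\eta$. Since $d\ge K$, we have $\mu\eta\le1/6$. Hoeffding's lemma and (5) now yield

$$\mathbb E_te^{\mu(D_{t+1}-D_t)}\le e^{\mu\eta^2}\,\mathbb E_te^{-\mu\eta r^2/4}\le e^{\mu\eta^2-\mu\eta\mathbb E_tr^2/8}\le e^{-\mu\eta^2}.$$

This proves the claim.

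**5. Tilted rounds.** In a tilted round, either $\chi=1$ or $k_t=n_1$. Lemma 4.2, Lemma C.1(b) and (2) give

$$\rho_t\le C_0e^4p_\circ^Ke^{-\mu\Gamma}\le C_0e^4p_\circ^K\,\Phi_t\exp\Big(\mu\big(11\epsilon-\min\{\Delta^2/4,\eta^2n_1\}\big)\Big).$$

The last factor is $O(K^{-1/2})$, as both cases of the minimum show:

- $\mu(11\epsilon-\Delta^2/4)\le2\sqrt{\log K}-\Delta^2\sqrt K/64$.
- $\mu(11\epsilon-\eta^2n_1)\le-\frac12\log K$, because $\epsilon\le2\log K/\sqrt K$.

Let $\tau_j$ be the $j$-th tilted round. The event $A$ is determined when Stage 2 starts, and on $A$ the initial value of $\Phi$ is at most one. Optional stopping gives $\mathbb E[\mathbf 1_A\mathbf 1_{\tau_j\le T}\Phi_{\tau_j}]\le1$. On $G$ only indices $j\le\min\{T,n_H\}$ occur. Tilted rounds thus contribute $O(p_\circ^K\min\{T,n_H\}/\sqrt K)$.

Adding the bounds of steps 1, 2 and 5 proves the theorem. ∎

## D Regret Lower Bound

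Each examined item is clicked with probability at least $1/4$, so a round yields at most four observations in expectation. Also, $p_*^K\le p_\circ^Ke^{-K\Delta/4}$ by (2).

For $K$ bounded in terms of $a$, parts 2 and 3 of Theorem 5.5 follow from part 1, because $\min\{T,d^2\}\le d\sqrt T$. In those parts we may therefore take $K$ large. Put $n=d-1$.

### D.1 Fixed Catalogs: Parts 1 and 2

We use Assouad's coordinate-flipping method, as is customary for linear bandits (cf. [7]). Fix $\Lambda\in(0,\Delta]$, and choose angles with $\cos(\phi-\psi)=a$ and $\cos(\phi+\psi)=a-2\Lambda$. For $u,v\in\{\pm n^{-1/2}\}^n$, set

$$x_u=(\cos\psi,\ u\sin\psi),\qquad\theta_v=(\cos\phi,\ v\sin\phi).$$

These are unit vectors, and $x_u^\top\theta_v=a-\Lambda+\Lambda u^\top v$. The catalog contains $K$ copies of every $x_u$, so the best list is rejected with probability $p_*^K$. Draw $v$ uniformly.

Let $u$ label a uniformly random item of $C_t$. Flipping $v_k$ changes each logit by $2\Lambda/n$. Since $\ell''\le1/4$, the KL divergence per observation is at most $\Lambda^2/(2n^2)$. By the chain rule and Pinsker's inequality, the flip changes the law of $u$ by at most $\tau=\Lambda\sqrt t/n$ in total variation.

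Conditioning on the other coordinates of $v$, we see that both $\mathbb E[u_kv_k]$ and $\mathbb E[u_kv_k\sum_{j\ne k}u_jv_j]$ are at most $\tau/n$. Summing over $k$,

$$\mathbb E\,u^\top v\le\tau,\qquad\mathbb E(u^\top v)^2\le1/n+\tau.$$

Jensen's inequality gives $\mathbb E\,q_t(C_t)\ge\exp(-K\,\mathbb E\,\ell(x_u^\top\theta_v))$.

*Part 1.* Take $\Lambda=\min\{\Delta,n/(2\sqrt T)\}$, so that $\tau\le1/2$. Since $\ell'\ge1/4$, we have $\mathbb E\,\ell(x_u^\top\theta_v)\le\ell(a)-\Lambda/8$. The average regret is at least $Tp_*^K(e^{K\Lambda/8}-1)\ge p_*^KKT\Lambda/8$.

*Part 2.* Take $\Lambda=\Delta$. Taylor's theorem at $m$ gives

$$\mathbb E\,\ell(x_u^\top\theta_v)\le\ell(m)+\tfrac12\tau+\tfrac18(1/n+\tau)\le\ell(m)+\sqrt t/n.$$

Every round $t\le d^2/K^2$ therefore has average regret at least $e^{-2}p_\circ^K-p_*^K=\Omega(p_\circ^K)$. ∎

### D.2 Adaptive Catalogs: Part 3

**1. The prior.** Let $\alpha=\sqrt{-m}\in(0,1)$ and $\theta=(\alpha,\sqrt\Delta\,v)$. Here $v$ has density proportional to $e^{-n\|v\|^2/4}$ on the unit ball of $\mathbb R^n$. Rescaling the ball of radius $\sqrt{1-x}$ to the unit ball shows that

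$$\mathbb P(\|v\|^2<1-x)\le(1-x)^{n/2}e^{nx/4}\le e^{-nx/4}.\tag{9}$$

We first study an auxiliary environment whose catalog is a function of the observed history. Logistic likelihoods are log-concave, so each posterior density is $e^{-n\|v\|^2/4}$ times a log-concave function. For such densities, the Brascamp–Lieb inequality [8] states that $\operatorname{Var}f\le\frac2n\mathbb E\|\nabla f\|^2$.

The inequality also applies to exponential tilts of the posterior. Writing $\bar v$ for the posterior mean, we get $\log\mathbb Ee^{u^\top(v-\bar v)}\le\|u\|^2/n$. Under each posterior, therefore,

$$\mathbb P\big(|u^\top(v-\bar v)|>x\big)\le2e^{-nx^2/(4\|u\|^2)}.\tag{10}$$

Let $\bar v_t$ and $\bar\theta_t=(\alpha,\sqrt\Delta\,\bar v_t)$ be the posterior means before round $t$.

**2. The catalogs.** Fix a finite $1/K$-net of $\mathbb B$. In round $t$, offer $K$ copies of each net point $x$ with

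$$x^\top\bar\theta_t\le m+M/K,\tag{11}$$

where $M=M(a)\ge1$ is chosen below. Pad with repetitions to keep $N$ fixed. The catalog is nonempty, since a net point nearest to $-\bar\theta_t/\|\bar\theta_t\|$ qualifies.

*Claim.* Suppose that $\|\bar v_t\|^2\le K^{-1/2}$, $\|v\|^2\ge1-1/K$ and $|\bar v_t^\top(v-\bar v_t)|\le\alpha/K$. Then the catalog contains an item with $x^\top\theta\ge a$.

To prove this, let $f=\bar\theta_t/\|\bar\theta_t\|$ and $\theta'=\theta/\|\theta\|$. The hypotheses give

$$\|\theta-\theta'\|\le1/K,\qquad|f^\top(\theta-\bar\theta_t)|\le1/K,\qquad\|\bar\theta_t\|=\alpha+O(K^{-1/2}).$$

Write $\theta'=f\cos\phi+f'\sin\phi$, with $f'\perp f$ a unit vector and $\phi\in[0,\pi]$. Then $\big|\cos\phi-\|\bar\theta_t\|\big|\le2/K$. With $\phi_0=\arccos\alpha\in(0,\pi/2)$, it follows that $\phi-\phi_0=O(K^{-1/2})$.

Put $\psi=2\phi_0-\phi$ and $x'=-f\cos\psi+f'\sin\psi$. Then $x'^\top\theta'=-\cos2\phi_0=a$, and

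$$x'^\top\bar\theta_t\le-\cos\phi\cos\psi+\frac2K=\frac{a-\cos(2\phi-2\phi_0)}2+\frac2K\le m+O(1/K).$$

Let $x$ be a net point nearest to $(1-\lambda)x'+\lambda\theta'$, where $\lambda=2/((1-a)K)$. Then $x^\top\theta\ge a+\lambda(1-a)-2/K=a$. It also satisfies (11) when $M$ is large enough in terms of $a$. This proves the claim.

**3. The posterior mean moves slowly.** Consider one observation with click probability $p(v)$, and let $\hat p$ be its posterior mean. By Bayes' rule, the expected squared change of $\bar v$ is

$$\frac{\|\operatorname{Cov}(v,p)\|^2}{\hat p(1-\hat p)}\le\frac{16}3\cdot\frac2n\operatorname{Var}p\le\frac4{3n^2}.$$

Both steps use Brascamp–Lieb, the second with $\|\nabla p\|\le1/4$. The posterior means form a martingale starting at zero, so $\mathbb E\|\bar v_t\|^2\le6(t-1)/n^2$.

Set $\zeta=\alpha^2/(32\sqrt K\log d)$ and $T_0=\min\{T,\lceil\zeta n^2/12\rceil\}$. For $t\le T_0$, Doob's inequality shows that the event $A_t=\{\max_{s\le t}\|\bar v_s\|^2\le\zeta\}$ has probability at least $1/2$.

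Let $G_t\subseteq A_t$ be the event that, in addition, every catalog up to round $t$ contains an item of logit at least $a$. By the claim, (9), (10) and $n\ge K^{3/2}/2$, for large $K$,

$$\mathbb P(A_t\setminus G_t)\le e^{-n/(4K)}+2T_0e^{-n\alpha^2/(4K^2\zeta)}\le e^{-\sqrt K/8}+2d^{-2}\le1/K.$$

In particular, $\mathbb P(G_t)\ge1/4$.

**4. The rejection probability.** Write $q_t(C_t)=p_\circ^Ke^{-Z_t}$, where

$$Z_t=\sum_{i\in C_t}\ell(x_{t,i}^\top\theta)-K\ell(m),\qquad|Z_t|\le2K.$$

Condition on the history and on $C_t$. Taylor's theorem, (11) and Brascamp–Lieb bound the mean of each $\ell(x_{t,i}^\top\theta)$ by $\ell(m)+M/K+1/(4n)$. The conditional mean of $Z_t$ is thus at most $M+1$.

The event $A_t$ is determined by the history, so

$$\mathbb E[Z_t\mathbf 1_{G_t}]\le M+1+2K\,\mathbb P(A_t\setminus G_t)\le M+3.$$

Jensen's inequality, conditioned on $G_t$, gives

$$\mathbb E[q_t(C_t)\mathbf 1_{G_t}]\ge\tfrac14e^{-4(M+3)}p_\circ^K.\tag{12}$$

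**5. Enforcing Assumption 5.1.** For each $\theta$ with $\|\theta\|\ge a$, define the actual environment as follows. It follows the auxiliary environment until the first round whose catalog would contain no item of logit at least $a$. From that round on, it offers $N$ copies of $\theta/\|\theta\|$. This environment always satisfies Assumption 5.1.

On $G_t$ we have $\|\theta\|\ge a$, the two environments agree through round $t$, and $\min_Cq_t(C)\le p_*^K$. Regret is nonnegative in every round. By (12), some $\theta$ with $\|\theta\|\ge a$ therefore has

$$\mathcal R(T)\ge T_0\Big(\tfrac14e^{-4(M+3)}p_\circ^K-p_*^K\Big)=\Omega(T_0\,p_\circ^K).\qquad∎$$

## E Limitations

The prefactor $d^2/\sqrt K$ is proved tight only for adaptive catalogs with $d\ge K^{3/2}$, and the algorithm attaining it uses $a$. For fixed catalogs, or for $K\le d<K^{3/2}$, both bases are exact but a polynomial gap in $K$ remains in the second term. That term stops growing with $T$ apart from logarithms, so for fixed $K$ the first term eventually dominates.

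As in [4], the minimax lower bounds use exponentially many items, and all results assume independent logistic clicks with unit norm bounds. The constants are large and have not been optimized, and we report no experiments.
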